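# Spiralling iterates of an interior point method for semidefinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point method of Kallio and Salo for linear equations in nonnegative variables always produces a convergent sequence. This property is shown to fail for positive semidefinite matrices, even with blocks of order at most two. For every $\bar\theta<1$ we construct a feasible system and starting points such that the iterates accumulate at every point of an ellipse whenever the step fractions satisfy $\theta_k\le\bar\theta$ and $\sum\theta_k^2=\infty$. The condition is sharp: nonincreasing fractions with $\sum\theta_k^2<\infty$ give convergence on every feasible system. For one fixed system and starting point, and any step rule, convergence of the iterates forces the residual after $k$ iterations to be at least $\exp(-o(\sqrt k))$. The rate $\exp(-c\sqrt k/\log k)$ is attained, with convergent iterates, on every feasible system. The results carry over to the affine scaling algorithm for semidefinite programming.

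*Keywords:* Interior point algorithms; Affine scaling; Semidefinite programming; Step size

## 1. The problem and the results

Kallio and Salo [7] solve $Qz=q$, $z\ge0$ by projecting a positive vector on the equations in a scaled norm and then moving a fraction $\theta$ of the way to the boundary. Their first theorem says that the iterates converge for every $\theta\in(0,1)$. The proof writes each direction as an average of finitely many basic solutions, so it depends on the orthant being polyhedral. The method itself makes sense for positive semidefinite matrices, and we ask how much of the theorem survives there.

The method is a form of Dikin's affine scaling algorithm [3] (see Section 5). For linear programs, the iterates of that algorithm converge [11]. The limit is optimal if $\theta\le2/3$ [12], but need not be if $\theta=0.999$ [8]. The second theorem of [7], that the limit solves any feasible system, therefore needs a bound on $\theta$. We do not use it.

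For semidefinite programs, Muramatsu [9] found iterates that converge to a nonoptimal point. Qian, Liao and Sun [10] gave an Armijo-type step rule under which all accumulation points are optimal when the optimal set is nonempty and bounded. Neither result decides whether the iterates must converge. Badly behaved central paths and nonconvergent descent sequences are known in convex optimization [2,5], but they use specially constructed nonalgebraic functions. Our examples have linear data and the usual logarithmic barrier.

Let $\mathbb S^n$ be the space of real symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and Frobenius norm $\|\cdot\|$. Given a surjective linear map $Q:\mathbb S^n\to\mathbb R^m$ and $q\in\mathbb R^m$, we seek $Z$ with

$$QZ=q,\qquad Z\succeq0. \tag{1.1}$$

Put $M=\{Z\mid QZ=q\}$ and, for $Z\succ0$, $\|D\|_Z=\|Z^{-1/2}DZ^{-1/2}\|$. The square of this norm is the Hessian form of $-\log\det Z$. The direction $D_k$ at $Z_k\succ0$ solves

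$$\min\{\|D\|_{Z_k}\mid Z_k+D\in M\}. \tag{1.2}$$

We allow the step fraction to vary, so the algorithm reads as follows.

0. **Start.** Choose $Z_0\succ0$ and put $k=0$.
1. **Direction.** Compute $D_k$ from (1.2).
2. **Termination.** If $Z_k+D_k\succeq0$, return this solution.
3. **Step size.** Otherwise let $\bar\tau_k=\max\{\tau\mid Z_k+\tau D_k\succeq0\}$. Choose $\theta_k\in(0,1)$ and put $\tau_k=\theta_k\bar\tau_k$.
4. **Update.** Put $Z_{k+1}=Z_k+\tau_kD_k$, increase $k$ and go to Step 1.

For diagonal matrices and constant $\theta_k$ this is the method of [7]. As there, the residual keeps its direction:

$$q-QZ_k=\alpha_k(q-QZ_0),\qquad \alpha_k=\prod_{i<k}(1-\tau_i).$$

Section 2 proves convergence on feasible systems for nonincreasing, square summable fractions. Sections 3 and 4 give the examples. Theorem 3 shows that square summability is necessary, so that no constant fraction is safe, however small. The system in that theorem depends only on an upper bound $\bar\theta<1$ for the fractions. Theorem 4 gives the lower bound on the residual, for a single system and all step rules.

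## 2. Convergence

In this section (1.1) is feasible and the run is infinite. Step 2 is used only through the inequality $\bar\tau_k\le1$. We first prove three lemmas on the matrices $Z_k^{-1}$, and then compare the iterates with semialgebraic curves. Following the barrier gradient in this way goes back to Bayer and Lagarias [1] for continuous trajectories. Algebraic curves were used by Halická, de Klerk and Roos [6] to prove convergence of the central path.

Let $M_\alpha=\{Z\mid q-QZ=\alpha(q-QZ_0)\}$, so that $Z_k\in M_{\alpha_k}$. Define

$$W_k=-\tau_kZ_k^{-1/2}D_kZ_k^{-1/2},\qquad S_k=Z_k^{-1/2}W_kZ_k^{-1/2},$$

$$E_k=Z_k^{-1/2}W_k^2(I-W_k)^{-1}Z_k^{-1/2},\qquad G_k=Z_0^{-1}+\sum_{i<k}E_i .$$

Then $Z_{k+1}=Z_k^{1/2}(I-W_k)Z_k^{1/2}$, and the largest eigenvalue of $W_k$ is $\theta_k$. Since $(I-W)^{-1}=I+W+W^2(I-W)^{-1}$, we have

$$Z_k^{-1}=G_k+\sum_{i<k}S_i,\qquad 0\preceq E_k\preceq\gamma_kZ_k^{-1},\quad\text{where }\gamma_k=\frac{\|W_k\|^2}{1-\theta_k}. \tag{2.1}$$

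**Lemma 1.** *If $X\in M_\alpha$ and $Y\in M_\beta$, then*

$$\langle S_k,X-Y\rangle=\frac{\alpha-\beta}{\alpha_k\tau_k}\,\|W_k\|^2. \tag{2.2}$$

*If $Y$ solves (1.1), then*

$$\theta_k\le\|W_k\|\le\tau_k\big(\sqrt n+\langle Z_k^{-1},Y\rangle\big). \tag{2.3}$$

**Proof.** Optimality in (1.2) says that $S_k=-\tau_kZ_k^{-1}D_kZ_k^{-1}$ is orthogonal to $\ker Q$. The matrix $X-Y+(\alpha-\beta)D_k/\alpha_k$ lies in $\ker Q$, and $\langle S_k,D_k\rangle=-\|W_k\|^2/\tau_k$. This gives (2.2).

For a solution $Y$ put $Y_k=Z_k^{-1/2}YZ_k^{-1/2}\succeq0$. Taking $X=Z_k$ gives

$$\langle W_k,I-Y_k\rangle=\|W_k\|^2/\tau_k. \tag{2.4}$$

Since $\|I-Y_k\|\le\sqrt n+\operatorname{tr}Y_k$, (2.3) follows. $\square$

**Lemma 2.** *If $Y\succeq0$ lies in $M_\beta$ with $\beta\le\alpha_k$, then*

$$\langle Z_k^{-1},Y\rangle+\langle Z_0^{-1},Z_k\rangle\le n+\langle G_k,Y\rangle\le\big(n+\langle Z_0^{-1},Y\rangle\big)\prod_{i<k}(1+\gamma_i). \tag{2.5}$$

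**Proof.** By (2.1) and (2.2), $\langle Z_k^{-1}-G_k,Z_k-Y\rangle\ge0$. Together with $G_k\succeq Z_0^{-1}$, this gives the first inequality. That inequality also holds at every index $i<k$. Hence

$$\langle E_i,Y\rangle\le\gamma_i\langle Z_i^{-1},Y\rangle\le\gamma_i\big(n+\langle G_i,Y\rangle\big),$$

and the second inequality follows by induction. $\square$

Step 3 bounds the eigenvalues of $W_k$ only from above. The next lemma controls the negative ones.

**Lemma 3.** *If $\{\theta_k\}$ is nonincreasing and $\sum\theta_k^2<\infty$, then*

$$\sum_k\|W_k\|^2<\infty. \tag{2.6}$$

**Proof.** Put $T_k=1+\sum_{i<k}\theta_i$. We twice use the following fact about numbers $x_i\ge0$:

$$\sum_{i<k}x_i=O(T_k)\quad\Longrightarrow\quad\sum_i\theta_ix_i<\infty. \tag{2.7}$$

Indeed, for some $C$ the partial sums of $x_i-C\theta_i$ are at most $C$. Summation by parts with the nonincreasing weights $\theta_i$ gives $\sum\theta_ix_i\le C\theta_0+C\sum\theta_i^2$.

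Fix a solution $Y$ and put $c_k=\langle Z_k^{-1},Y\rangle$. From $Z_{k+1}\succeq(1-\theta_k)Z_k$ we get $c_k\le e^{O(T_k)}$. By (2.3) and $\tau_k\le\theta_k$, we have $\gamma_k\le\theta_k^2e^{O(T_k)}$. Thus

$$\langle G_k,Y\rangle\le c_0+\sum_{i<k}\gamma_ic_i\le e^{O(T_k)},$$

and the first inequality of (2.5) yields $\log\det Z_k\le O(T_k)$.

Let $\omega_k=\max\{0,-\lambda_{\min}(W_k)\}$ and $b_k=\omega_k/(1+\omega_k)$. Then

$$\log\det Z_{k+1}-\log\det Z_k\ge\log(1+\omega_k)+n\log(1-\theta_k)\ge b_k-\frac{n\theta_k}{1-\theta_0}.$$

Therefore $\sum_{i<k}b_i=O(T_k)$. By (2.7), the numbers $\zeta_k=\theta_k\big(b_k+\theta_k/(1-\theta_k)\big)$ are summable.

For $-\omega_k\le w\le\theta_k$ we have $w/(1-w)\le(1-b_k)w+\zeta_k$, as one checks separately for $w\le0$ and $w>0$. Also, (2.4) gives $\langle W_k,Y_k\rangle\le n\theta_k-\|W_k\|^2/\theta_k$. Hence

$$c_{k+1}-c_k=\langle W_k(I-W_k)^{-1},Y_k\rangle\le\zeta_kc_k+n\theta_k-(1-b_k)\frac{\|W_k\|^2}{\theta_k}. \tag{2.8}$$

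Dropping the last term shows that $c_k=O(T_k)$. Since $\theta_kT_k\le\theta_0+\sum\theta_i^2$, it follows from (2.3) that $\|W_k\|$ is bounded. So $1-b_k$ is bounded away from zero. Summing (2.8) now gives $\sum_{i<k}\|W_i\|^2/\theta_i=O(T_k)$, and (2.7) yields (2.6). $\square$

**Theorem 1.** *Let (1.1) be feasible and the run infinite. Suppose that $\{\theta_k\}$ is nonincreasing with $\sum\theta_k^2<\infty$ or, more generally, that (2.6) holds. Then $\{Z_k\}$ converges.*

**Proof.** By (2.3) and (2.6), $\theta_k\to0$ and $\sum\gamma_k<\infty$. Lemma 2, with $Y$ a solution, shows that $\{Z_k\}$ is bounded. Lemma 2 with $Y=Z_l$ then gives a constant $C$ such that $\langle Z_i^{-1},Z_l\rangle\le C$ for all $i\le l$. Consequently,

$$\langle G_l-G_k,Z_l\rangle\le\delta_k:=C\sum_{i\ge k}\gamma_i\qquad(l\ge k).$$

Fix $k$ with $\delta_k\le1/4$. For $0<\alpha\le1$, let $X(\alpha)$ minimize $\langle G_k,X\rangle-\log\det X$ over the positive definite matrices of $M_\alpha$. Such matrices exist on the segment from $Z_0$ to a solution, and $G_k\succ0$, so the minimizer exists and is unique. It is characterized by $X^{-1}-G_k\perp\ker Q$, and is therefore a semialgebraic function of $\alpha$.

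Let $l\ge k$ and $X=X(\alpha_l)$. Let $\nu_1\ge\dots\ge\nu_n>0$ be the eigenvalues of $Z_l^{-1/2}XZ_l^{-1/2}$. Both $X^{-1}-G_k$ and $Z_l^{-1}-G_l$ are orthogonal to $X-Z_l\in\ker Q$. Hence

$$\sum_j\frac{(\nu_j-1)^2}{\nu_j}=\langle Z_l^{-1}-X^{-1},X-Z_l\rangle=\langle G_l-G_k,X-Z_l\rangle\le\nu_1\delta_k .$$

The term $j=1$ gives $\nu_1\le2$, and then $\sum_j(\nu_j-1)^2\le4\delta_k$. Thus

$$\|X(\alpha_l)-Z_l\|\le2\sqrt{\delta_k}\,\sup_i\|Z_i\|\qquad(l\ge k). \tag{2.9}$$

A real semialgebraic function on an interval is monotone on each piece of some finite partition into intervals [4, Ch. 3]. The sequence $\{\alpha_l\}$ decreases, and $\{X(\alpha_l)\}$ is bounded by (2.9). Therefore $X(\alpha_l)$ converges as $l\to\infty$. Since $\delta_k$ can be made arbitrarily small, (2.9) shows that $\{Z_l\}$ is a Cauchy sequence. $\square$

**Theorem 2.** *Under the assumptions of Theorem 1 there is $c>0$, depending on the run, with $\alpha_k\le\exp(-c\sum_{i<k}\theta_i)$. If also $\sum\theta_k=\infty$, the limit $\bar Z$ is a solution of (1.1) of maximal rank.*

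**Proof.** For each solution $Y$, Lemma 2 bounds $\langle Z_k^{-1},Y\rangle$ by a constant $C_Y$. By (2.3), $\tau_k\ge c\theta_k$, which gives the estimate. If $\sum\theta_k=\infty$, then $\alpha_k\to0$ and $\bar Z$ is a solution. Finally, $Y\preceq C_YZ_k$ for all $k$, so the range of $\bar Z$ contains that of $Y$. $\square$

## 3. A spiral

We now build the part of the example in which the rotation takes place. A variable $g$ is driven to zero, and variables $h_i$ follow it along parabolas on which $h_i^2/g$ is constant. A straight step of relative size $t$ leaves these parabolas by an amount of order $t^2$. The error acts on a vector $a$ that ranges over a disk, and we arrange for it to push $a$ outward and sideways.

Write $|\cdot|$ for the Euclidean norm. Let $0<\varepsilon\le1$ and let $R\ge2$ be an integer. For $a\in\mathbb R^2$ and $i=1,\dots,4$, put

$$\ell_i(a)=\begin{pmatrix}\ell_{i1}\\ \ell_{i2}\end{pmatrix}=\begin{pmatrix}4\\7\end{pmatrix}+\varepsilon J^ia,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

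For $h\in\mathbb R^4$ and $g\in\mathbb R$, the *core* $B(a,h,g)$ is the block diagonal matrix with blocks

$$\begin{pmatrix}1+a_1&a_2\\a_2&1-a_1\end{pmatrix},\qquad (h_i),\qquad \begin{pmatrix}\ell_{ij}&h_i\\h_i&g\end{pmatrix}\qquad(i=1,\dots,4;\ j=1,2),$$

together with $R^2$ copies of the block $(R+a_1)$. These last blocks serve only to place the central path among the bad starting points.

Suppose $B\succ0$ and put $x_i=h_i^2/g$. Write

$$\phi=-\log\det B+Ra_1=\phi_0(a)+\psi(a,h,g),\qquad \phi_0(a)=-\log(1-|a|^2).$$

We follow the vectors $e\in\mathbb R^4$ and $p\in\mathbb R^2$ given by

$$e_i=h_i\frac{\partial\phi}{\partial h_i}=-1+\sum_j\frac{2x_i}{\ell_{ij}-x_i},\qquad p=\nabla_a\phi=\frac{2a}{1-|a|^2}+\nabla_a\psi, \tag{3.1}$$

where

$$\nabla_a\psi=\begin{pmatrix}Ra_1/(R+a_1)\\0\end{pmatrix}-\sum_{i,j}\frac{\nabla\ell_{ij}}{\ell_{ij}-x_i}. \tag{3.2}$$

A *core step of size $t$* adds to $(a,h,g)$ the vector $\Delta$ that minimizes $\Delta^T\nabla^2\phi\,\Delta$ subject to $\Delta g=-tg$. Equivalently, $\Delta g=-tg$ and

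$$\text{the $a$- and $h$-components of }\nabla^2\phi\,\Delta\text{ vanish.} \tag{3.3}$$

For a positive vector $l\in\mathbb R^2$, let $\xi(l)$ be the unique root in $(0,\min_jl_j)$ of $\sum_j2\xi/(l_j-\xi)=1$. Define

$$\kappa_j(l)=\frac{\xi(l)}{(l_j-\xi(l))^2},\qquad F(a)=-\sum_{i,j}\kappa_j(\ell_i(a))\nabla\ell_{ij}=-\varepsilon\sum_iJ^{-i}\kappa(\ell_i(a)).$$

**Lemma 4.** *For small $\varepsilon>0$, we have $a^TF(a)>0$ and $(Ja)^TF(a)>0$ whenever $|a|=1$.*

**Proof.** At $l=(4,7)$ we have $\xi=1$, and implicit differentiation gives $\nabla\xi=(4/23,\,1/23)$. The Jacobian of $\kappa$ at this point is

$$A=\begin{pmatrix}5/27\\1/27\end{pmatrix}\begin{pmatrix}4/23&1/23\end{pmatrix}-\begin{pmatrix}2/27&0\\0&1/108\end{pmatrix}=\frac1{2484}\begin{pmatrix}-104&20\\16&-19\end{pmatrix}.$$

Now $\sum_iJ^{-i}=0$ and $\sum_iJ^{-i}AJ^i=2(\operatorname{tr}A)I+2(A_{21}-A_{12})J$. Hence, uniformly for $|a|\le1$,

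$$F(a)=\frac{\varepsilon^2}{1242}\,(123\,a+4\,Ja)+O(\varepsilon^3).\qquad\square$$

Fix such an $\varepsilon$. The constants in the next lemma do not depend on $R$ or on the point, even when $|a|$ is close to one. A superscript $+$ denotes a value after the step.

**Lemma 5.** *There are $t_1,C>0$ such that, if $B\succ0$, $|e|\le1/2$ and $0<t\le t_1$, then a core step of size $t$ gives $B^+\succ0$ and*

$$|e^+|\le(1-t/4)|e|+Ct^2, \tag{3.4}$$

$$\big|p^+-p-\tfrac14t^2F(a)\big|\le Ct^2(|e|+t). \tag{3.5}$$

**Proof.** The linear map $(a,h,g)\mapsto(a,\sqrt s\,h,sg)$ changes $\phi$ by a constant. It therefore commutes with core steps and preserves $x$, $e$ and $p$, so we may assume $g=1$.

By (3.1), $e_i$ increases from $-1$ to $\infty$ with $x_i$, and its derivative is bounded away from zero. Hence $x_i=\xi(\ell_i(a))+O(|e|)$, and the points with $|a|\le1$, $|e|\le1/2$, $g=1$ form a compact set. Near this set the derivatives of $\psi$ of orders one to four are bounded, uniformly in $R$.

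Let $K=(0,h/2,g)$. The scaling map preserves $\nabla_a\phi$ and multiplies $\nabla_h\phi$ by $s^{-1/2}$. Differentiating at $s=1$ shows that $\nabla^2\phi\,K$ has $a$-component $0$ and $h$-component $-\nabla_h\phi/2$. Write $\Delta=-tK+V$ with $V=(v,w,0)$. By (3.3),

$$|v|^2+\sum_i(w_i/h_i)^2\le V^T\nabla^2\phi\,V=tV^T\nabla^2\phi\,K=-\frac t2\sum_ie_iw_i/h_i .$$

Thus $|v|$ and each $|w_i/h_i|$ are at most $t|e|/2$. In particular $\Delta=O(t)$ and

$$1-3t/4\le h_i^+/h_i\le1-t/4 .$$

For small $t$, all blocks other than the first remain positive definite. By (3.3) and Taylor's formula, $\nabla_h\psi$ changes by $O(t^2)$. So $e_i^+=(h_i^+/h_i)(e_i+O(t^2))$, which proves (3.4).

Let $L$ be the derivative of $\nabla_a\psi$ at the current point. The displacement $-tK$ leaves $a$ unchanged and replaces $x_i$ by

$$x_i\frac{(1-t/2)^2}{1-t}=x_i\Big(1+\frac{t^2}4+O(t^3)\Big).$$

By (3.2), it follows that $LK=0$ and that the quadratic Taylor term of $\nabla_a\psi$ for this displacement is $\frac14t^2(F(a)+O(|e|))$. Since $V=O(t|e|)$, we obtain

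$$(\nabla_a\psi)^+-\nabla_a\psi=LV+\tfrac14t^2F(a)+O\big(t^2(|e|+t)\big). \tag{3.6}$$

It remains to treat $\phi_0$, whose derivatives are unbounded. Put $\delta=1-|a|^2$. By (3.3),

$$\nabla^2\phi_0\,v=\frac{2v}\delta+\frac{4a\,(a^Tv)}{\delta^2}=-LV=O(t|e|).$$

We have $\nabla^2\phi_0\succeq2I/\delta$ and $a^T\nabla^2\phi_0\,v=(2+2|a|^2)\,a^Tv/\delta^2$. Hence $v=O(t|e|\delta)$ and $a^Tv=O(t|e|\delta^2)$. Therefore $\delta^+=\delta(1-\chi)$ with

$$\chi=(2a^Tv+|v|^2)/\delta=O(t|e|\delta),$$

so the first block also remains positive definite for small $t$. Moreover,

$$\nabla\phi_0(a+v)-\nabla\phi_0(a)-\nabla^2\phi_0\,v=\frac{2a}\delta\Big(\frac{\chi^2}{1-\chi}+\frac{|v|^2}\delta\Big)+\frac{2\chi v}{\delta(1-\chi)}=O(t^2|e|^2).$$

When this is added to (3.6), the linear terms cancel and (3.5) follows. $\square$

**Lemma 6.** *There are $\eta,t_*\in(0,1/2]$ and $R$ with the following properties. Call a point admissible if $B\succ0$, $|e|<\eta$ and $|p|>R/2$. Core steps of size at most $t_*$ preserve admissibility. If such steps start from an admissible point and their sizes satisfy $\sum t_k^2=\infty$, then the accumulation points of the vectors $a$ are exactly the points of the unit circle.*

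**Proof.** When $|e|\le1/2$, (3.1) gives $p=2a/(1-|a|^2)+O(1)$, uniformly in $R$. For large $|p|$ it follows that

$$a=\hat p+O(1/|p|),\qquad\hat p=p/|p|. \tag{3.7}$$

Choose $\eta$ small, then $t_*\le\min\{t_1,\eta,\eta/(4C)\}$, and then $R$ large. By Lemma 4, (3.5) and (3.7), there are $c',C'>0$ such that every step of size $t\le t_*$ from an admissible point satisfies

$$p^+-p=\rho\,\hat p+\rho'J\hat p,\qquad c't^2\le\rho,\rho'\le C't^2 .$$

Thus $c't^2\le|p^+|-|p|\le2C't^2$. Also $|e^+|<\eta$ by (3.4), so the new point is admissible.

Let $p_k$ be the value of $p$ after $k$ steps, and suppose $\sum t_k^2=\infty$. Then $|p_k|\to\infty$. In each step the polar angle of $p$ grows by $\arctan(\rho'/(|p|+\rho))$, which lies between two fixed positive multiples of $t_k^2/|p_k|$. These increments tend to zero. Their sum is infinite, because

$$2C'\sum_k\frac{t_k^2}{|p_k|}\ge\sum_k\log\frac{|p_{k+1}|}{|p_k|}=\infty .$$

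Hence $\hat p_k$ accumulates at every point of the unit circle, and (3.7) completes the proof. $\square$

From now on $\eta$, $t_*$ and $R$ are fixed as in Lemma 6.

## 4. Long steps and a lower bound

Lemma 6 requires short core steps, whereas $\tau_k$ may be close to one. We therefore connect the core to the residual through a chain of square roots, each of which shortens the step.

Let $N$ and $\mu$ be positive integers, and put $m_s=\mu^{2(N+1-s)}$. Let $\mathcal Z(a,h,g_0,\dots,g_N)$ be the block diagonal matrix that consists of $B(a,h,g_N)$ and, for each *stage* $s=1,\dots,N$,

$$m_s\text{ copies of }(g_s)\qquad\text{and}\qquad\mu m_s\text{ copies of }\begin{pmatrix}1&g_s\\g_s&g_{s-1}\end{pmatrix}.$$

The map $\mathcal Z$ is affine and injective. The *system $(N,\mu)$* is problem (1.1) with $M$ equal to the set of matrices $\mathcal Z$ that have $g_0=0$.

In a solution, $g_0=0$ forces $g_1=\dots=g_N=0$ and then $h=0$. The solution set is therefore the image of the disk $|a|\le1$. Let $\Gamma$ be its boundary, the ellipse given by $|a|=1$.

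We start the method at a positive definite matrix of the form $\mathcal Z$. All iterates then have this form, and $g_0$ equals $\alpha_k$ times its initial value. Put $y_s=g_s^2/g_{s-1}\in(0,1)$. Write the $g_s$-component of the direction (1.2) as $-U_sg_s$, so that $U_0=1$.

**Lemma 7.** *We have $U_s=u_sU_{s-1}$, where*

$$u_s=\frac{2\mu y_s}{(1+\sigma_s)(1-y_s)^2+2\mu y_s(1+y_s)}\in(0,1) \tag{4.1}$$

*and $\sigma_s\ge0$. For $s<N$, $\sigma_s\le\mu^{-1}(1-y_{s+1})^{-2}$. If the core is admissible, $\sigma_N\le32\mu^{-2}$. A step of size $\tau$ acts on the core as a core step of size $\tau U_N$, and the method never stops.*

**Proof.** Stage $s$ contributes

$$m_s\left[U_s^2+\mu\frac{(U_{s-1}-2y_sU_s)^2}{(1-y_s)^2}+\mu\frac{2y_sU_s^2}{1-y_s}\right] \tag{4.2}$$

to the squared norm in (1.2). For fixed $U_s$, the least total contribution of the later stages and the core has the form $m_s\sigma_sU_s^2$ with $\sigma_s\ge0$. Adding this to (4.2) and minimizing over $U_s$ gives (4.1).

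To bound $\sigma_s$, set all later components of the direction to zero. For $s<N$, (4.2) then gives the stated bound. For $s=N$ we get

$$m_N\sigma_N\le\sum_{i,j}\frac{\ell_{ij}^2}{(\ell_{ij}-x_i)^2}.$$

Each of the eight terms is less than $4$ when $|e|\le1/2$.

Only the core depends on $a$ and $h$, so its update is a core step. Finally, a full step gives $g_0=0$ while multiplying $g_1$ by $1-u_1>0$. The resulting matrix is not positive semidefinite. $\square$

Call $\mathcal Z\succ0$ *central* if it maximizes the determinant among the positive definite matrices $\mathcal Z$ with the same $g_0$. These form a bounded set, so there is one central matrix for every $g_0>0$. At a central matrix, $e=0$ and $p=(R,0)^T$, so its core is admissible.

**Theorem 3.** *For every $\bar\theta\in(0,1)$ there is a system $(N,\mu)$ and a set $\Omega$ of starting points with the following properties. The set $\Omega$ is open in the range of $\mathcal Z$ and contains all central matrices. If $Z_0\in\Omega$, $\theta_k\le\bar\theta$ for all $k$, and $\sum\theta_k^2=\infty$, then*

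$$\alpha_k\le\prod_{i<k}(1-\bar\theta\theta_i)\to0$$

*and the set of accumulation points of $\{Z_k\}$ is $\Gamma$.*

**Proof.** Put $\lambda=1-\bar\theta$. Consider the points with an admissible core and

$$\lambda/4\le\mu y_s\le\lambda^{-2}\qquad(s=1,\dots,N). \tag{4.3}$$

At these points Lemma 7 gives

$$u_s=\frac{2\mu y_s}{1+2\mu y_s}+O(1/\mu)\qquad(\mu\to\infty),$$

with a constant that depends only on $\lambda$. We can therefore fix $\mu\ge4\lambda^{-2}$ so large that

1. $\lambda/4\le u_s\le1-\lambda^2/4$;
2. $u_s\le1/2$ if $\mu y_s\le1/4$;
3. $u_s\ge1/(1+\sqrt\lambda)$ if $\mu y_s\ge1/\lambda$.

Then fix $N$ with $(1-\lambda^2/4)^N\le t_*$.

Take any step $\tau\le\bar\theta$ from such a point. Since $\tau U_N\le t_*$, the core remains admissible. With $r=\tau U_{s-1}\le\bar\theta$, we have

$$\frac{y_s^+}{y_s}=\frac{(1-ru_s)^2}{1-r}\in[\lambda,1/\lambda].$$

This ratio is at least one if $u_s\le1/(1+\sqrt{1-r})$, and at most one if the reverse inequality holds. By properties 2 and 3, $\mu y_s$ cannot decrease when it is at most $1/4$, and cannot increase when it is at least $1/\lambda$. Hence (4.3) is preserved.

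In particular, the step $\tau=\bar\theta$ keeps the matrix positive definite. So $\bar\theta\le\bar\tau_k<1$ throughout a run that starts at such a point. This gives the bound on $\alpha_k$, and it shows that the core steps satisfy

$$\bar\theta(\lambda/4)^N\theta_k\le t_k\le t_* .$$

Thus $\sum t_k^2=\infty$. Also $\sum\theta_k=\infty$, so $g_0\to0$, and positive definiteness forces all $g_s$ and $h_i$ to zero. By Lemma 6, the set of accumulation points is $\Gamma$.

Let $\Omega$ consist of the positive definite matrices $\mathcal Z$ with an admissible core and strict inequalities in (4.3). At a central matrix, $e=0$ gives $\sum_{i,j}\ell_{ij}/(\ell_{ij}-x_i)=10$. Stationarity in $g_s$ therefore reads

$$\frac{2\mu y_N}{1-y_N}=1+\frac{10}{\mu^2},\qquad\frac{2\mu y_s}{1-y_s}=1+\frac1{\mu(1-y_{s+1})}\quad(s<N).$$

Since $\mu\ge4$, backward induction shows that each right side lies in $(1,2)$ and that $1/4<\mu y_s<1$. Hence $\Omega$ contains the central matrices. $\square$

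The first block of the core is singular on $\Gamma$, so none of these accumulation points is a solution of maximal rank. The congruence $Z\mapsto Z_0^{-1/2}ZZ_0^{-1/2}$ preserves both the method and the block structure. The same behaviour therefore occurs, for an equivalent system, when the method starts at the identity.

**Corollary 1.** *Let $\{\theta_k\}$ be a nonincreasing sequence in $(0,1)$. The method stops or converges for every feasible system (1.1) and every $Z_0\succ0$ if and only if $\sum\theta_k^2<\infty$. It stops or converges to a solution in all these cases if and only if, in addition, $\sum\theta_k=\infty$.*

**Proof.** Sufficiency follows from Theorems 1 and 2. Theorem 3 with $\bar\theta=\theta_0$ shows that square summability is necessary. If $\sum\theta_k<\infty$, then $\alpha_k\ge\prod_i(1-\theta_i)>0$, and by Lemma 7 there are feasible systems on which the method never stops. $\square$

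The next result places no restriction on the fractions. They may approach one and may depend on the whole run.

**Theorem 4.** *Fix $N$ with $3^{-N/2}\le t_*$. Start the method on the system $(N,1)$ at a matrix $\mathcal Z\succ0$ with an admissible core, for instance a central one. For any choice of $\theta_k\in(0,1)$ the run is infinite, and either the set of accumulation points of $\{Z_k\}$ is $\Gamma$, or*

$$\log(1/\alpha_k)=o(\sqrt k). \tag{4.4}$$

**Proof.** The run is infinite by Lemma 7. For $\mu=1$, (4.1) gives

$$u_s\le\frac{2y_s}{1+3y_s^2}\le\frac1{\sqrt3}$$

for every $y_s\in(0,1)$. Hence every core step has size $t_k\le3^{-N/2}\tau_k\le t_*$.

If $\sum t_k^2=\infty$, then $\sum\tau_k=\infty$ and $g_0\to0$. As before, Lemma 6 gives the first alternative.

If $\sum t_k^2<\infty$, the Cauchy–Schwarz inequality applied to the tails gives $\sum_{i<k}t_i=o(\sqrt k)$. Iteration $i$ multiplies $g_N$ by $1-t_i\ge e^{-2t_i}$. After $k$ iterations, therefore, $g_N\ge\exp(-o(\sqrt k))$. Positive definiteness of the stages gives $g_0>g_N^{2^N}$, and (4.4) follows. $\square$

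On this system, a run with convergent iterates needs more than any constant multiple of $\log^2(1/\beta)$ iterations to reach $\alpha_k\le\beta$, as $\beta\to0$.

The exponent two is exact. With $\theta_k=1/(\sqrt{k+3}\,\log(k+3))$, Theorems 1 and 2 show that on every feasible system the method either stops or converges with

$$\alpha_k\le\exp\big(-c\sqrt k/\log(k+3)\big),$$

where $c>0$ depends on the system and the starting point. Thus $\log^{2+o(1)}(1/\beta)$ iterations suffice.

The lower bound concerns only runs whose iterates converge. Theorem 3 shows that the residual can fall linearly while the iterates keep turning.

## 5. Application to semidefinite programming

Consider the program

$$\min\{\langle P,Z\rangle\mid\mathcal AZ=b,\ Z\succeq0\}. \tag{5.1}$$

Assume that the optimal value $v^*$ is attained and that $Z_0\succ0$ is feasible but not optimal. The affine scaling algorithm takes the direction $D$ that minimizes $\|D\|_{Z_k}$ subject to $\mathcal AD=0$ and $\langle P,D\rangle=-1$. Its *long-step* version moves a fraction $\theta_k$ of the way to the boundary. Its *short-step* version moves a distance $\rho_k<1$ in the norm $\|\cdot\|_{Z_k}$.

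This direction is a positive multiple of (1.2) for the system $\mathcal AZ=b$, $\langle P,Z\rangle=v^*$. Optimality of $v^*$ gives $\bar\tau_k\le1$. The results above therefore apply, although the algorithm does not use the value $v^*$.

**Corollary 2.**

(i) *Under the assumptions above, the long-step algorithm converges to an optimal solution of maximal rank if $\{\theta_k\}$ is nonincreasing, $\sum\theta_k=\infty$ and $\sum\theta_k^2<\infty$. So does the short-step algorithm if $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$.*

(ii) *For every $\bar\theta\in(0,1)$ there is a program (5.1), with blocks of order at most two and a compact optimal set, that has the following property. Start either version at any point of the central path, with any constant $\theta\le\bar\theta$ or $\rho\le\bar\theta$. Then the objective values converge linearly to $v^*$, but the iterates accumulate at every point of an ellipse.*

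**Proof.** Part (i) follows from Theorems 1 and 2. For short steps, $\|W_k\|=\rho_k$, so (2.6) holds. Then (2.3) and Lemma 2 give $\theta_k\ge\tau_k\ge c\rho_k$, so $\sum\theta_k=\infty$.

For (ii), minimize $g_0$ subject to $\mathcal Z\succeq0$, with $(N,\mu)$ as in Theorem 3. The central path consists of central matrices, so that theorem settles the long-step case.

A short step corresponds to a fraction $\theta_k\le\|W_k\|=\rho\le\bar\theta$. By the proof of Theorem 3, (4.3) holds throughout the run. Comparison with the direction that changes only $g_0$ gives

$$\|D_k\|_{Z_k}^2\le\frac{\mu m_1}{(1-y_1)^2}\le2\mu m_1 .$$

Hence $\theta_k\ge\tau_k=\rho/\|D_k\|_{Z_k}$ is bounded away from zero, and Theorem 3 applies again. $\square$

The cone of positive semidefinite matrices of order two is the three-dimensional second-order cone, and the barriers agree. Part (ii) is therefore also an example in second-order cone programming. We do not know whether monotonicity of the fractions can be dropped from Lemma 3.
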